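\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\St}{\mathrm{St}}
\newcommand{\NS}{\operatorname{NSOrth}}
\newcommand{\Polar}{\operatorname{Polar}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\eps}{\varepsilon_{\mathrm{NS}}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{A Frozen Multiplier and One Potential Give a Short Proof of the NS-RIS Stationarity Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hidden quantum Markov models (HQMMs) are trained by minimizing a negative log-likelihood over a complex Stiefel manifold. \citet{ning2026} proposed the NS-RIS algorithm for this task and derived a finite-time stationarity bound from four lemmas. We give a short proof of the same bound, with the same constants and parameter ranges. Freezing the Lagrange multiplier turns the Riemannian gradient into an ordinary gradient, which removes the analysis of tangent and normal components. Adding the momentum error to the objective makes that error cancel within each step, so that neither the momentum nor its error has to be bounded along the run. What remains is a Taylor inequality, one short lemma, and one telescoping sum. We also close a gap: the original argument uses smoothness on segments that leave the manifold, whereas ours needs it only on the manifold, where it is assumed.
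\end{abstract}

\tableofcontents

\section{Introduction}
Hidden quantum Markov models (HQMMs) describe a sequence of symbols through a latent density matrix that is updated by Kraus operators \citep{monras2010}. When stacked, these operators form a matrix with orthonormal columns, so fitting an HQMM is an optimization problem on a Stiefel manifold \citep{srinivasan2018,adhikary2020}. \citet{ning2026} addresses it with Newton--Schulz Retraction-based Inference on the Stiefel manifold (NS-RIS). Like Muon \citep{jordan2024}, this method steps along an approximate polar factor of the momentum. It then orthogonalizes the result. The main theorem of that paper bounds the average nuclear norm of the Riemannian gradient along the run.

Two obstacles separate this theorem from the textbook analysis of gradient descent: the feasible set is curved, and the momentum lags behind the gradient. The original proof, which is the only one we know, spends two lemmas on each. For the first, it splits the gradient into tangent and normal parts, shows that the normal part contributes at second order, and proves a Lipschitz estimate; see \citet{chen2021} for Frobenius-norm counterparts. For the second, it bounds the average momentum by one summation and the average tracking error by another, and then converts these into a bound on the gradient. A separate tracking estimate is also the usual route for normalized momentum and Muon \citep{cutkosky2020,li2025,shen2025}, including recent work under Stiefel constraints \citep{zeng2026}.

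This paper shows that most of these intermediate results are unnecessary. There are three points.
\begin{itemize}
\item \emph{No tangent--normal decomposition is needed.} The Lagrangian with its multiplier frozen at the current iterate equals the objective on the manifold, and its ordinary gradient at that iterate is the Riemannian gradient. The Taylor inequality for this function is already the required descent inequality; see Lemma~\ref{lem:frozen}.
\item \emph{No momentum bound or averaged tracking lemma is needed.} The objective plus $2\eta/(1-\beta)$ times the momentum error satisfies a deterministic one-step inequality. Its expected average is Theorem~\ref{thm:main}, term by term.
\item \emph{No smoothness off the manifold is needed.} If smoothness is granted along segments, as in the original proof, the Taylor inequality takes one line and the first two points are the entire argument. Proposition~\ref{prop:taylor} obtains that inequality from the weaker hypothesis that the theorem actually states.
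\end{itemize}

The devices we use have earlier sources. The closed-form multiplier is familiar from Lagrangian methods for orthogonality constraints \citep{gao2019}. \citet{yang2026} also realize the Riemannian gradient as an ordinary gradient, by composing the objective with the projection onto the manifold. Our potential has the form used by \citet{khirirat2024} for normalized error feedback, and \citet{demidovich2026} combine the objective gap with the tracking error for a variant of Muon. For exact polar factors, the alignment estimate \eqref{eq:align} is standard \citep{shen2025,zeng2026}. Finally, Proposition~\ref{prop:taylor} uses the matrix case of the extension theorem of \citet{krein1947}, which we reprove; \citet{andruchow2007} connected that theorem with short curves of isometries. Our contribution is the resulting proof of the NS-RIS bound, which takes no result from these papers as an input.

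Section~\ref{sec:background} sets up the problem. Section~\ref{sec:nsris} recalls the algorithm and states the results, and Section~\ref{sec:conclusion} summarizes. Complete proofs appear in Appendix~\ref{sec:proofs}.

\section{From HQMMs to the Stiefel Manifold}
\label{sec:background}
This section introduces the objective and lists the matrix facts used later.

An HQMM with latent dimension $n$, alphabet size $s$, and Kraus rank $w$ has parameters $A_{y,q}\in\mathbb{C}^{n\times n}$ with $\sum_{y=1}^s\sum_{q=1}^w A_{y,q}^\dagger A_{y,q}=\mathbb{I}_n$. Stacking them gives a point of
\[
\St(p,n)=\{\Gamma\in\mathbb{C}^{p\times n}:\Gamma^\dagger\Gamma=\mathbb{I}_n\},\qquad p=swn.
\]
The objective $F$ is the average negative log-likelihood of the training sequences, but its particular form plays no role below. Gradients refer to the real inner product $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}(A^\dagger B)$. With $\sym(A)=(A+A^\dagger)/2$, the tangent projection and Riemannian gradient at $X\in\St(p,n)$ are
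\[
\Pi_X(A)=A-X\sym(X^\dagger A),\qquad \grad F(X)=\Pi_X(\nabla F(X)).
\]

We write $\|\cdot\|_1$, $\|\cdot\|_F$, and $\|\cdot\|_\infty$ for the nuclear, Frobenius, and operator norms. We freely use
\[
|\langle A,B\rangle|\le\|A\|_1\|B\|_\infty,\qquad
\|AB\|_1\le\|A\|_\infty\|B\|_1,\qquad
\|\sym(A)\|_1\le\|A\|_1,
\]
as well as $\|A\|_1\le\sqrt n\,\|A\|_F$ for $A\in\mathbb{C}^{p\times n}$ and $\|X\|_\infty=1$ for $X\in\St(p,n)$. For a thin singular value decomposition $A=U\Sigma V^\dagger$, the polar factor $\Polar(A)=UV^\dagger$ satisfies $\|\Polar(A)\|_\infty\le1$ and $\langle A,\Polar(A)\rangle=\|A\|_1$.

\section{NS-RIS and Its Stationarity Bound}
\label{sec:nsris}
Subsection~\ref{subsec:algorithm} recalls the iteration. Subsection~\ref{subsec:guarantees} gives the hypotheses and the statements to be proved.

\subsection{The NS-RIS Iteration}
\label{subsec:algorithm}
Fix $\Gamma_0\in\St(p,n)$ and set $M_0=0$. At step $k$, let $g_k$ be the image under $\Pi_{\Gamma_k}$ of the loss gradient on a mini-batch of size $b$. NS-RIS computes
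\begin{align}
M_{k+1}&=\beta M_k+(1-\beta)g_k,\label{eq:momentum}\\
\widetilde M_{k+1}&=\NS(M_{k+1},T_{\mathrm{NS}}),\notag\\
\Gamma_{k+1}&=\NS(\Gamma_k-\eta\widetilde M_{k+1},T_{\mathrm{NS}}).\notag
\end{align}
The map $\NS$ rescales its argument and applies $T_{\mathrm{NS}}$ Newton--Schulz polynomial steps to approximate the polar factor. The coefficients of the polynomial do not enter the analysis. The correction made by the second call, and its size, are
\begin{equation}
\label{eq:correction}
E_{k+1}=\Gamma_{k+1}-(\Gamma_k-\eta\widetilde M_{k+1}),\qquad \rho_{k+1}=\|E_{k+1}\|_\infty.
\end{equation}

\begin{remark}[Feasibility of the iterates]
\label{rem:feasible}
As in \citet{ning2026}, the iterates are taken to lie on $\St(p,n)$. This is an explicit hypothesis of Lemma~4 there. It is implicit in the theorem, since $\grad F$ and the constants $F^*$, $L$, and $G_1$ below refer only to the manifold. Finitely many Newton--Schulz steps do not by themselves ensure exact feasibility, and neither proof covers runs that leave the manifold.
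\end{remark}

\subsection{Mathematical Guarantees}
\label{subsec:guarantees}
The three assumptions below are those of \citet{ning2026}.

\begin{assumption}[Smoothness on the manifold]
\label{ass:smooth}
The function $F$ is continuously differentiable near $\St(p,n)$. There are constants $F^*$ and $L>0$ such that all $X,Y\in\St(p,n)$ satisfy $F(X)\ge F^*$ and
\[
\|\nabla F(Y)-\nabla F(X)\|_1\le L\|Y-X\|_\infty.
\]
\end{assumption}

Lipschitz constants of gradients will always refer to this pair of norms. The next proposition, proved in Appendix~\ref{app:taylor}, is the Taylor inequality that such a condition provides.

\begin{proposition}
\label{prop:taylor}
Let $f$ be continuously differentiable near $\St(p,n)$, and let $\nabla f$ be $\Lambda$-Lipschitz on $\St(p,n)$. Then, for all $X,Y\in\St(p,n)$,
\[
f(Y)-f(X)-\langle\nabla f(X),Y-X\rangle\le\Lambda\|Y-X\|_\infty^2.
\]
\end{proposition}

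\begin{remark}[Smoothness along segments]
\label{rem:segments}
Lemma~2 of \citet{ning2026} applies the Lipschitz condition on the segment between two feasible points. If this is granted, Appendix~\ref{app:taylor} can be skipped: with $\Delta=Y-X$, the left-hand side above equals
\[
\int_0^1\langle\nabla f(X+t\Delta)-\nabla f(X),\Delta\rangle\,dt\le\frac{\Lambda}{2}\|\Delta\|_\infty^2.
\]
The segment leaves the manifold, however, and the constant $\Lambda/2$ can fail under the stated hypothesis. Take $p=n=1$ and $f(z)=\frac13|2-2\operatorname{Re}z|^{3/2}$. On the unit circle $\nabla f(z)=-|z-1|$, so $\Lambda=1$. For $X=1$ and $Y=-1$, the remainder is $8/3>2$. The constant $\Lambda$ suffices for our proof.
\end{remark}

\begin{assumption}[Gradient noise]
\label{ass:noise}
Given the history $\mathcal F_k$ before the $k$-th mini-batch is drawn,
\[
\E[g_k\mid\mathcal F_k]=\grad F(\Gamma_k),\qquad
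\E\bigl[\|g_k-\grad F(\Gamma_k)\|_F^2\mid\mathcal F_k\bigr]\le\sigma^2/b.
\]
\end{assumption}

\begin{assumption}[Accuracy of the direction]
\label{ass:ns}
For some $\eps\in[0,1)$, every step satisfies $\|\widetilde M_{k+1}-\Polar(M_{k+1})\|_\infty\le\eps$.
\end{assumption}

We can now state the main result, whose proof occupies Appendix~\ref{app:main}.

\begin{theorem}[{\citealp[Theorem~1]{ning2026}}]
\label{thm:main}
Let $\Gamma_0,\ldots,\Gamma_K\in\St(p,n)$ be NS-RIS iterates with $K\ge1$, $\eta>0$, and $0\le\beta<1$, and let Assumptions~\ref{ass:smooth}--\ref{ass:ns} hold. Take $G_1\ge\sup_{X\in\St(p,n)}\|\nabla F(X)\|_1$, and put
\[
D=F(\Gamma_0)-F^*,\quad L_R=2(L+G_1),\quad
\bar\rho_K=\frac1K\sum_{k=1}^K\E\rho_k,\quad
\bar q_K=\frac1K\sum_{k=1}^K\E\rho_k^2,
\]
\[
\mathcal T_K=\frac{\E\|M_1-\grad F(\Gamma_0)\|_1}{(1-\beta)K}
+\frac{\sqrt n\,\sigma}{\sqrt b}
+\frac{\beta L_R}{1-\beta}\bigl(\eta(1+\eps)+\bar\rho_K\bigr).
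\]
Then
\[
\frac1K\sum_{k=0}^{K-1}\E\|\grad F(\Gamma_k)\|_1
\le\frac{D}{\eta(1-\eps)K}
+\frac{L_R(1+\eps)^2\eta}{1-\eps}
+\frac{2G_1\bar\rho_K+L_R\bar q_K}{\eta(1-\eps)}
+\frac{2\mathcal T_K}{1-\eps}.
\]
\end{theorem}

\begin{remark}[Interpretation of the potential]
A momentum error of size $e$ costs at most $2\eta e$ in the objective. The next momentum update removes $(1-\beta)e$ of that error, apart from fresh noise and drift. Giving the error the weight $2\eta/(1-\beta)$ makes these two amounts cancel. The three terms of $\mathcal T_K$ are what is left: the initial error, the noise, and the drift.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}
The NS-RIS bound is the average of a single inequality that holds on every sample path. A frozen multiplier accounts for the constraint, a potential accounts for the momentum, and probability enters only in the final averaging. The argument recovers every constant of \citet{ning2026} using smoothness on the manifold alone. It applies unchanged to any direction satisfying Assumption~\ref{ass:ns} and any correction that restores feasibility.

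\appendix
\section{Proofs}
\label{sec:proofs}
Subsection~\ref{app:taylor} serves only to close the gap described in Remark~\ref{rem:segments}. Subsection~\ref{app:main} replaces Lemmas~2--5 of \citet{ning2026} and the argument that combines them.

\subsection{Proof of Proposition~\ref{prop:taylor}}
\label{app:taylor}
We integrate along a rotation in place of a segment.

\begin{proof}[Proof of Proposition~\ref{prop:taylor}]
Assume $X\ne Y$ and write $\|Y-X\|_\infty=2\sin(\theta/2)$ with $0<\theta\le\pi$. We claim that $Y=e^{i\Omega}X$ for a Hermitian $\Omega$ with $\|\Omega\|_\infty\le\theta$. If $\theta=\pi$, any unitary matrix carrying $X$ to $Y$ has this form. Otherwise, put $\tau=\tan(\theta/2)$, $W=Y+X$, and $V=(Y-X)/(i\tau)$. Then $W^\dagger V=(X^\dagger Y-Y^\dagger X)/(i\tau)$ is Hermitian, and
\[
V^\dagger V\preceq4\cos^2(\theta/2)\,\mathbb{I}_n\preceq4\mathbb{I}_n-(Y-X)^\dagger(Y-X)=W^\dagger W.
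\]
Hence the padded matrices
\[
\widehat W=\begin{pmatrix}W\\0\end{pmatrix},\qquad
\widehat V=\begin{pmatrix}V\\(W^\dagger W-V^\dagger V)^{1/2}\end{pmatrix}
\]
satisfy $(\widehat W+\widehat V)^\dagger(\widehat W-\widehat V)=0$. The reflection that fixes the range of $\widehat W+\widehat V$ and negates its orthogonal complement therefore sends $\widehat W$ to $\widehat V$. Its upper left $p\times p$ block $C$ is Hermitian, with $\|C\|_\infty\le1$ and $CW=V$. The last equation reads $(\mathbb{I}_p-i\tau C)Y=(\mathbb{I}_p+i\tau C)X$. Since $(1+ix)/(1-ix)=e^{2i\arctan x}$ for real $x$, the claim holds with $\Omega=2\arctan(\tau C)$.

The curve $\gamma(t)=e^{it\Omega}X$, $0\le t\le1$, joins $X$ to $Y$ within $\St(p,n)$. It satisfies $\|\gamma'(t)\|_\infty\le\theta$ and $\|\gamma(t)-X\|_\infty\le2\sin(t\theta/2)$. The Taylor remainder is therefore
\begin{align*}
\int_0^1\langle\nabla f(\gamma(t))-\nabla f(X),\gamma'(t)\rangle\,dt
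&\le\int_0^1 2\Lambda\theta\sin(t\theta/2)\,dt
=4\Lambda\bigl(1-\cos(\theta/2)\bigr)\\
&\le4\Lambda\bigl(1-\cos^2(\theta/2)\bigr)
=\Lambda\|Y-X\|_\infty^2.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}
Lemma~\ref{lem:frozen} contains all that the theorem needs about the constraint. Its middle estimate is the one in Lemma~3 of \citet{ning2026}, rederived here from the frozen Lagrangian.

\begin{lemma}
\label{lem:frozen}
Under Assumption~\ref{ass:smooth}, all $X,Y\in\St(p,n)$ satisfy
\begin{align}
\|\grad F(X)\|_1&\le2G_1,\label{eq:size}\\
\|\grad F(Y)-\grad F(X)\|_1&\le L_R\|Y-X\|_\infty,\label{eq:lip}\\
F(Y)-F(X)&\le\langle\grad F(X),Y-X\rangle+\tfrac12L_R\|Y-X\|_\infty^2.\label{eq:descent}
\end{align}
\end{lemma}

\begin{proof}
Let $S_X=\sym(X^\dagger\nabla F(X))$. Then $\|S_X\|_1\le G_1$ and $\grad F(X)=\nabla F(X)-XS_X$, which gives \eqref{eq:size}. Keep $X$ fixed and consider the Lagrangian
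\[
f(Z)=F(Z)-\tfrac12\langle S_X,Z^\dagger Z-\mathbb{I}_n\rangle,
\qquad\text{with}\qquad \nabla f(Z)=\nabla F(Z)-ZS_X.
\]
On $\St(p,n)$ it equals $F$, and its gradient is $(L+G_1)$-Lipschitz. Since $\nabla f(X)=\grad F(X)$, Proposition~\ref{prop:taylor} for $f$ is exactly \eqref{eq:descent}. Finally,
\begin{align*}
\grad F(Y)-\grad F(X)&=\bigl(\nabla f(Y)-\nabla f(X)\bigr)-Y(S_Y-S_X),\\
S_Y-S_X&=\sym\bigl(Y^\dagger(\nabla F(Y)-\nabla F(X))+(Y-X)^\dagger\nabla F(X)\bigr).
\end{align*}
Both terms on the right of the first line thus have nuclear norm at most $(L+G_1)\|Y-X\|_\infty$, which gives \eqref{eq:lip}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $H_k=\grad F(\Gamma_k)$. The run does not use $g_K$, so we may set $g_K=H_K$ and define $M_{K+1}$ by \eqref{eq:momentum}. For $0\le k\le K$, let
\[
e_k=\|M_{k+1}-H_k\|_1,\qquad
\Phi_k=F(\Gamma_k)-F^*+\frac{2\eta}{1-\beta}\,e_k\ \ge\ 0.
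\]
Fix $k<K$, and put $d_k=\|\Gamma_{k+1}-\Gamma_k\|_\infty$ and $P=\Polar(M_{k+1})$. Since $\langle M_{k+1},P\rangle=\|M_{k+1}\|_1\ge\|H_k\|_1-e_k$, Assumption~\ref{ass:ns} gives
\begin{equation}
\label{eq:align}
\begin{aligned}
\langle H_k,\widetilde M_{k+1}\rangle
&=\langle M_{k+1},P\rangle+\langle H_k-M_{k+1},P\rangle+\langle H_k,\widetilde M_{k+1}-P\rangle\\
&\ge(1-\eps)\|H_k\|_1-2e_k.
\end{aligned}
\end{equation}
Insert $\Gamma_{k+1}-\Gamma_k=-\eta\widetilde M_{k+1}+E_{k+1}$ into \eqref{eq:descent}, and use \eqref{eq:align} and \eqref{eq:size}:
\begin{equation}
\label{eq:objective}
F(\Gamma_{k+1})-F(\Gamma_k)\le-\eta(1-\eps)\|H_k\|_1+2\eta e_k+2G_1\rho_{k+1}+\tfrac12L_Rd_k^2.
\end{equation}
Next, $M_{k+2}-H_{k+1}=\beta(M_{k+1}-H_{k+1})+(1-\beta)(g_{k+1}-H_{k+1})$, so \eqref{eq:lip} gives
\begin{equation}
\label{eq:error}
e_{k+1}-e_k\le-(1-\beta)e_k+\beta L_Rd_k+(1-\beta)\|g_{k+1}-H_{k+1}\|_1.
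\end{equation}
Add $2\eta/(1-\beta)$ times \eqref{eq:error} to \eqref{eq:objective}. The terms in $e_k$ on the right cancel, leaving
\begin{equation}
\label{eq:potential}
\begin{aligned}
\eta(1-\eps)\|H_k\|_1\le{}&\Phi_k-\Phi_{k+1}+\tfrac12L_Rd_k^2+2G_1\rho_{k+1}\\
&+2\eta\Bigl(\|g_{k+1}-H_{k+1}\|_1+\frac{\beta L_R}{1-\beta}\,d_k\Bigr).
\end{aligned}
\end{equation}
By \eqref{eq:correction} and Assumptions~\ref{ass:noise} and~\ref{ass:ns},
\[
d_k\le\eta(1+\eps)+\rho_{k+1},\qquad
\tfrac12d_k^2\le\eta^2(1+\eps)^2+\rho_{k+1}^2,\qquad
\E\|g_{k+1}-H_{k+1}\|_1\le\frac{\sqrt n\,\sigma}{\sqrt b}.
\]
Average \eqref{eq:potential} over $k=0,\ldots,K-1$ and take expectations. Since $\Phi_K\ge0$ and $\Phi_0=D+\frac{2\eta}{1-\beta}\|M_1-H_0\|_1$, the result is
\[
\frac{\eta(1-\eps)}{K}\sum_{k=0}^{K-1}\E\|H_k\|_1
\le\frac DK+L_R(1+\eps)^2\eta^2+L_R\bar q_K+2G_1\bar\rho_K+2\eta\mathcal T_K.
\]
Dividing by $\eta(1-\eps)$ completes the proof.
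\end{proof}

\end{document}
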